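# The Square-Summable Tracking Bound of Projection-Based Model Reference Adaptive Control Is Sharp, Even for a Constant Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the absence of noise, the model reference adaptive controller based on the projection algorithm yields a square-summable tracking error. Shahab and Miller bounded the 2-norm of this error by the sizes of the initial condition and the reference. We prove a converse. For one fixed system, consisting of an integrator, a second-order reference model, and a box of parameters with the true plant on one edge, every square-summable sequence is dominated by the tracking error for some constant reference and initial condition of comparable size. Hence there is no $p$-norm bound with $p<2$ and no rate of convergence. The exponent 2 remains optimal over all model orders when the parameter constraint is never active. Specifically, for every minimum-phase plant with unit delay, every stable reference model with nonzero DC gain, every model order $n\ge 2j+4$ and a large enough parameter set, some solution with a constant reference has an error of order $t^{-1/2-1/(2j)}$. Both results also hold for the classical estimator, with the reference in the first one large relative to the estimator's constant.

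## I. Introduction

An adaptive controller tunes a linear compensator on-line so that an uncertain plant follows a reference. Since the work of Goodwin, Ramadge and Caines [2], the standard discrete-time guarantee in the noise-free case has been that the signals are bounded and the tracking error is square summable. Exponential convergence is known under persistent excitation [5], which a constant reference generally does not supply. Without excitation, bursting and chaos can occur, e.g. see [6]–[10], but these examples rely on a disturbance or a modelling error.

Recently, the guarantees on the *state* have been greatly strengthened. With the original projection algorithm and estimates confined to a convex set, the state obeys a convolution bound, and so has a bounded gain in every $p$-norm. This was shown for $d$-step ahead control in [3] and for Model Reference Adaptive Control (MRAC) in [1]; the classical estimator gives the same bound with a bias [4]. For the noise-free *tracking error* $\varepsilon$, Theorem 1 of [1] gives

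$$\sum_{t\ge t_0+d}\varepsilon(t)^2\le c\,(\|x_0\|^2+\|r\|_\infty^2), \tag{1}$$

where $x_0$ is the initial condition and $r$ is the reference input. It is natural to expect more than (1) from a linear-like system, at least when $r$ is constant.

The goal of this paper is to show that **(1) cannot be improved, even for a constant reference**. We prove three results, all for exactly modelled, noise-free plants with unit delay.

- In one second-order example, the error can follow, up to a constant factor, any small square-summable profile which varies slowly enough. This yields an exact converse to (1).
- With the parameter constraint inactive, and with a large enough model order and parameter set, the error can decay as slowly as $t^{-1/2-1/(2j)}$, for any integer $j\ge1$.
- In a first-order example, the error is of order $1/t$ for an open set of initial conditions.

The first two are worst-case results, with specially chosen initial conditions. We are not aware of earlier lower bounds which establish the sharpness of square summability in this setting.

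The first proof splits a piecewise-linear map into radial and angular parts, as in Simpson [11], and then uses a standard horseshoe argument. The second uses a manifold of equilibria whose transverse stability changes. This setting is studied in [12] and, for adaptive stabilization, in [13]; our contribution there is to produce degeneracies of every order in the MRAC loop.

**Notation.** We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $\ell_p$, with sequences indexed by $t\ge0$. The unit delay is $q=z^{-1}$, and $\mathrm{Proj}_{\mathcal S}$ is the Euclidean projection onto $\mathcal S$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

## II. The Setup

We adopt the setup of [1] with $d=1$, $t_0=0$ and no noise. The plant is

$$\mathbf A(q)y(t+1)=\mathbf B(q)u(t),$$

with $\mathbf A(q)=1+\sum_{i=1}^n a_iq^i$ and $\mathbf B(q)=\sum_{i=0}^m b_iq^i$. It is minimum phase, i.e. $\mathbf B(q)\ne0$ for $|q|\le1$. The reference model is

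$$\mathbf L(q)y^*(t+1)=\mathbf H(q)r(t),$$

where $\mathbf L(0)=1$, $\deg\mathbf L\le n$, and $\mathbf L(q)\neq0$ for $|q|\le 1$. Throughout, **$r$ and $y^*$ are constant and nonzero**, and $\varepsilon:=y-y^*$.

Define $\alpha_i$ by $\mathbf L=\mathbf A+q\sum_{i=0}^{n-1}\alpha_iq^i$, and set

$$\phi(t):=[y(t)\ \cdots\ y(t-n+1)\ \ u(t)\ \cdots\ u(t-m)]^\top,$$
$$\theta^*:=[\alpha_0\ \cdots\ \alpha_{n-1}\ \ b_0\ \cdots\ b_m]^\top .$$

Then $\mathbf L(q)y(t+1)=\phi(t)^\top\theta^*$. The vector $\theta^*$ lies in a known compact convex set $\mathcal S$ on which the $(n+1)$th coordinate is never zero. The initial condition is $x_0=\phi(0)$.

### A. Parameter Estimation

With $\hat\theta(0)=\theta_0\in\mathcal S$ and $e(t+1):=\mathbf L(q)y(t+1)-\phi(t)^\top\hat\theta(t)$, the estimator is

$$\hat\theta(t+1)=\mathrm{Proj}_{\mathcal S}\Big\{\hat\theta(t)+\frac{\phi(t)\,e(t+1)}{\kappa+\|\phi(t)\|^2}\Big\}. \tag{2}$$

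The choice $\kappa=0$ is the estimator of [1], whose on/off switch is always on when there is no noise and $\phi\ne0$. The choice $\kappa>0$ is the classical estimator.

### B. The Control Law

For $t\ge0$, the input $u(t)$ is the solution of

$$\phi(t)^\top\hat\theta(t)=\mathbf L(1)y^*. \tag{3}$$

With $\tilde\theta:=\hat\theta-\theta^*$, it follows that

$$e(t+1)=\mathbf L(q)\varepsilon(t+1)=-\phi(t)^\top\tilde\theta(t). \tag{4}$$

### C. The Example

Take $n=2$, $m=0$, and the admissible plants

$$a_1\in[-1,0],\qquad a_2\in[0,\tfrac12],\qquad b_0\in[\tfrac1{20},2].$$

The true plant is the integrator $y(t+1)=y(t)+u(t)$. The reference model is

$$\mathbf L(q)=(1-\tfrac35q)(1-\tfrac34q)=1-\tfrac{27}{20}q+\tfrac9{20}q^2,\qquad \mathbf H=\tfrac1{10},$$

so $y^*=r$. We let $\mathcal S$ be the set of admissible $\theta^*$, and we fix the initial estimate:

$$\mathcal S=[-\tfrac{27}{20},-\tfrac7{20}]\times[-\tfrac1{20},\tfrac9{20}]\times[\tfrac1{20},2],$$
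$$\theta^*=[-\tfrac7{20}\ \ \tfrac9{20}\ \ 1]^\top,\qquad \theta_0=[-\tfrac7{20}\ \ \tfrac9{20}\ \ \tfrac1{10}]^\top .$$

All assumptions of [1] hold. We refer to this system as *the Example*.

## III. The Analysis

In this section we study the Example with $r=1$. Let $\tilde\alpha_0,\tilde\alpha_1$ be the first two entries of $\tilde\theta$, and let $\hat\beta$ be the last entry of $\hat\theta$. Since $u(t)=\varepsilon(t+1)-\varepsilon(t)$, equation (4) gives

$$\hat\beta(t)\varepsilon(t+1)=(\hat\beta(t)+\tfrac7{20})\varepsilon(t)-\tfrac9{20}\varepsilon(t-1)-\tilde\alpha_0(t)y(t)-\tilde\alpha_1(t)y(t-1), \tag{5}$$

$$e(t+1)=(1-\hat\beta(t))u(t)-\tilde\alpha_0(t)y(t)-\tilde\alpha_1(t)y(t-1). \tag{6}$$

Near $\theta_0$, the projection in (2) replaces a positive $\tilde\alpha_i$ by zero and does nothing else.

### A. A Piecewise-Linear Model

We first set $\hat\beta=\frac1{10}$ and $\kappa=0$, and keep only the first-order terms in $\varepsilon$ and $\tilde\alpha_i$. Then $\hat\beta$ does not move, and the update adds $e(t+1)/2$ to each $\tilde\alpha_i$.

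Start from $\tilde\alpha_0=\tilde\alpha_1=0$, so that the two remain equal. By (6), their common value at time $t+1$, before projection, is $\frac9{20}u(t)$. Therefore

$$\tilde\alpha_0(t+1)=\tilde\alpha_1(t+1)=\tfrac9{20}\min\{0,u(t)\}.$$

Substituting this into (5) at time $t+1$ yields

$$\varepsilon(t+2)=\tfrac92\,|\varepsilon(t+1)-\varepsilon(t)|. \tag{7}$$

For positive $\varepsilon$, the ratio $s=\varepsilon(t+1)/\varepsilon(t)$ thus evolves under

$$f(s):=\tfrac92\,|1-1/s|.$$

This map has the inverse branches $g_\pm(s)=9/(9\mp2s)$. With $J:=[\frac12,2]$ we have

$$g_+(J)=[\tfrac98,\tfrac95],\qquad g_-(J)=[\tfrac9{13},\tfrac9{10}].$$

Both intervals lie in $J_0:=[\frac9{13},\frac95]$, which is interior to $J$, and $|f'|\ge\frac{25}{18}$ on both. The error rises on the first interval and falls on the second.

We use two patterns: sixteen rises, and fifteen falls followed by a rise. They start from the intervals

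$$J_+:=g_+^{16}(J),\qquad J_-:=g_-^{15}(g_+(J)).$$

Each of these lies in $J_0$ and is mapped monotonically onto $J$ by $f^{16}$. Moreover,

$$|(f^{16})'|>7\ \text{ on }J_\pm,\qquad \prod_{i=0}^{15}f^i(s)\ \begin{cases}\ge(9/8)^{16}\ge3,& s\in J_+,\\ \le(9/10)^{15}(9/5)<2/5,& s\in J_-.\end{cases} \tag{8}$$

### B. An Exact Model

Call $\tau$ a *reset time* if $\tilde\alpha_0(\tau)=\tilde\alpha_1(\tau)=0$. At a reset time with $\varepsilon(\tau)>0$, define

$$E:=\varepsilon(\tau),\qquad s:=\varepsilon(\tau+1)/\varepsilon(\tau),\qquad p:=\hat\beta(\tau)-\tfrac1{10}.$$

These three numbers determine the closed-loop state, since (5) gives

$$\varepsilon(\tau-1)=\tfrac{20}9\big[\hat\beta(\tau)(1-s)+\tfrac7{20}\big]E. \tag{9}$$

**Proposition 1.** *There exist $\mu\in(0,1)$ and $C\ge2$ such that the following holds for either sign and every $\kappa\in[0,\mu]$. If $\tau$ is a reset time with $0<E\le\mu$, $s\in J_\pm$ and $|p|\le\mu$, then $\tau+16$ is a reset time, with coordinates*

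$$\bar E=E\,G_\pm(E,s,p),\qquad \bar s=F_\pm(E,s,p),\qquad \bar p=p+E^2K_\pm(E,s,p).$$

*The functions $G_\pm,F_\pm,K_\pm$ are smooth, and:*

1. *$E/C\le\varepsilon(\tau+i)\le CE$ for $0\le i\le16$.*
2. *$G_+\ge2$ and $G_-\le\frac12$.*
3. *$|\partial_sF_\pm|\ge4$. At one endpoint of $J_\pm$ the value of $F_\pm$ is always below $J_0$, and at the other it is always above $J_0$.*
4. *$K_\pm$ and the first partial derivatives of $F_\pm$, $K_\pm$ and $\log G_\pm$ are bounded in magnitude by $C$.*

*Proof.* Fix the pattern, and temporarily replace the projection by a prescribed rule: set both $\tilde\alpha_i$ to zero at each rise of the pattern, and do nothing at each fall.

Under this rule, the signals on $[\tau,\tau+16]$, together with $\varepsilon(\tau+17)$, are smooth functions of $(E,s,p,\kappa)$ near the compact set $\{0\}\times J_\pm\times\{0\}\times\{0\}$. When $E=0$, the signals $\varepsilon,u,e,\tilde\alpha_i$ all vanish, so each is $E$ times a smooth function. The increment of $\hat\beta$ is $ue/(\kappa+\|\phi\|^2)$, which is $E^2$ times a smooth function.

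Divide (5), (6) and the updates of $\tilde\alpha_i$ by $E$, and set $E=p=\kappa=0$. This gives the model of Section III-A. Hence, at these parameter values,

$$\varepsilon(\tau+i)/E=\prod_{l<i}f^l(s),\qquad F_\pm=f^{16}(s).$$

Also, before projection, both $\tilde\alpha_0(\tau+i+1)/E$ and $\tilde\alpha_1(\tau+i+1)/E$ equal

$$\tfrac9{20}\,(f^i(s)-1)\prod_{l<i}f^l(s).$$

On $J_\pm$ this quantity is bounded away from zero; it is positive at a rise and negative at a fall. These signs persist for small $E>0$, $|p|$ and $\kappa$, and no other face of $\mathcal S$ is reached. So the prescribed rule agrees with $\mathrm{Proj}_{\mathcal S}$.

Both patterns end with a rise, so $\tau+16$ is a reset time. Properties 1–4 follow from (8), continuity and compactness. ∎

## IV. The Main Result

**Theorem 1.** *For the Example with $r=1$, there exist constants $c_0\in(0,1)$ and $c_1\ge1$ with the following property. For every $\kappa\in[0,c_0]$ and every positive sequence $\eta$ satisfying*

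$$\|\eta\|_2\le c_0,\qquad \tfrac{25}{26}\le\frac{\eta(t+1)}{\eta(t)}\le\tfrac{26}{25},$$

*there is a choice of $y(-1)\in[1,1+\eta(0)]$ such that, with $y(0)=1+\eta(0)$,*

$$\eta(t)/c_1\le\varepsilon(t)\le c_1\eta(t),\qquad t\ge0. \tag{10}$$

**Corollary 1.** *For the Example there exists $c_2>0$ such that, for every $\kappa\ge0$, every $\xi\in\ell_2$, and every constant reference $r>0$ with $r\ge c_2(\|\xi\|_2+\sqrt\kappa)$, there is an initial condition with $\|x_0\|\le3r$ for which*

$$\varepsilon(t)\ge|\xi(t)|,\qquad t\ge0.$$

**Remark 1.** For $\kappa=0$ this is an exact converse to (1). Let $N$ be any measure of size which does not decrease when the magnitudes of the entries of a sequence increase. Suppose that $N(\varepsilon)\le c(\|x_0\|+\|r\|_\infty)$ for all constant references and all initial conditions. Then $N(\xi)\le4cc_2\|\xi\|_2$ for every nonzero $\xi\in\ell_2$. So any such bound already follows from the 2-norm bound.

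**Remark 2.** Taking $\xi(t)=1/(\sqrt{t+2}\,\log(t+2))$ gives a single solution whose error lies in no $\ell_p$ with $p<2$.

There is no rate of convergence either. Given any positive $g(t)\to0$, choose increasing times $t_k$ with $g(t_k)\le4^{-k}$, and let $\xi(t_k)=2^{-k}$, with $\xi=0$ elsewhere. Then $\limsup\varepsilon(t)/g(t)=\infty$.

Finally, (10) allows the error to fall and rise again, by unbounded factors, infinitely often. These bursts shrink in absolute size, but they need no disturbance.

**Proof of Theorem 1.** We construct a sequence of curves of reset states, each contained in the image of its predecessor.

Call a $C^1$ function $s\mapsto(E(s),p(s))$ on $J_0$, with $E>0$, a *good curve* if

$$|(\log E)'|\le2C,\qquad |p'|\le1/C.$$

The length of $J_0$ is less than 2, so on a good curve $\max E\le e^{4C}\min E$.

Set $E_*:=\min\{\mu,1/(2C^2)\}$, and consider a good curve with $E\le E_*$ and $|p|\le\mu$. Choose either sign, and apply Proposition 1 to the part of the curve over $J_\pm$. Both $|E'|$ and $|p'|$ are at most $1/C$. By property 4, the derivatives of $F_\pm,K_\pm,\log G_\pm$ along the curve therefore differ from their partial derivatives in $s$ by at most 2. It follows that

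$$\Big|\frac{d\bar s}{ds}\Big|\ge2,\qquad \Big|\frac{d\log\bar E}{ds}\Big|\le2C+C+2\le4C,$$

$$\Big|\frac{d\bar p}{ds}\Big|\le\frac1C+E_*^2(4C^2+C+2)\le\frac2C .$$

By property 3, a closed subinterval of $J_\pm$ is mapped monotonically onto $J_0$. By the above bounds, the image of the curve over this subinterval is again a good curve. We call it the $\pm$ *successor*.

Now define

$$\Lambda:=2Ce^{4C},\qquad c_0:=E_*/\Lambda,\qquad \eta_k:=\eta(16k).$$

Since $(26/25)^{16}<2$, we have $\frac12\le\eta_{k+1}/\eta_k\le2$. Starting from $E_0\equiv\eta_0$ and $p_0\equiv0$, we construct good curves $(E_k,p_k)$ which satisfy

$$\eta_k/\Lambda\le E_k\le\Lambda\eta_k,\qquad |p_k|\le C\Lambda^2\sum_{i<k}\eta_i^2. \tag{11}$$

Suppose that (11) holds for $k$. Then $E_k\le E_*$ and $|p_k|\le CE_*^2\le\mu$, so both successors exist. Either one satisfies the second bound in (11) for $k+1$. We choose between them as follows.

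**Case 1:** $\min E_k\le\eta_k$. Take the $+$ successor. Here $E_k\le e^{4C}\eta_k$, so properties 1 and 2 give

$$\frac{\eta_{k+1}}\Lambda\le\frac{2\eta_k}\Lambda\le E_{k+1}\le Ce^{4C}\eta_k\le\Lambda\eta_{k+1}.$$

**Case 2:** $\min E_k>\eta_k$. Take the $-$ successor. Then

$$\frac{\eta_{k+1}}\Lambda\le\frac{\eta_k}C\le E_{k+1}\le\frac{\Lambda\eta_k}2\le\Lambda\eta_{k+1}.$$

This completes the induction.

The points of the initial curve which visit the first $k$ chosen successors form a nonempty compact interval of values of $s$. These intervals are nested, so we can choose $s$ in all of them. By (9), the corresponding initial condition is

$$y(0)=1+\eta(0),\qquad y(-1)=1+(1-\tfrac29s)\eta(0).$$

At time $16k$ the solution lies on the $k$th curve. Property 1 and (11) now give (10) with $c_1=2C\Lambda$. ∎

**Proof of Corollary 1.** We may assume that $\xi\ne0$, since otherwise we can replace it by a small nonzero sequence. Define

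$$\bar\eta(t):=\sum_{i\ge0}(25/26)^{|t-i|}|\xi(i)|.$$

This sequence is positive, dominates $|\xi|$, and satisfies the ratio condition of Theorem 1. By Young's inequality, $\|\bar\eta\|_2\le51\|\xi\|_2$.

Dividing $y$, $u$ and $r$ by $r$ leaves (2) and (3) unchanged, except that $\kappa$ becomes $\kappa/r^2$. With $c_2:=\max\{51c_1/c_0,\ c_0^{-1/2}\}$, Theorem 1 applies to the scaled system with $\eta=c_1\bar\eta/r$. Scaling back gives $\varepsilon\ge\bar\eta$. In the scaled system $|y(0)|,|y(-1)|\le2$ and $|u(0)|=|s-1|\eta(0)\le1$, so $\|x_0\|\le3r$. ∎

## V. Robustness

The Example uses a particular plant, a particular reference model, and an active parameter constraint. If the model order may grow, then none of these is needed to show that the exponent 2 is optimal. Below, $n$ is the order used by the controller, and $a_n$ may be zero.

**Theorem 2.** *Let $j\ge1$ be an integer, and let $n\ge2j+4$ and $\kappa\ge0$. Consider any plant and reference model as in Section II, with $b_m\ne0$ and $y^*=1$. There is a vector $\theta_\infty$, differing from $\theta^*$ only in its first $n$ entries, with the following property. If $\mathcal S$ contains $\theta^*$ and a neighborhood of $\theta_\infty$, then there exist $x_0$ and $\theta_0\in\mathcal S$ for which the projection in (2) is never active, $\hat\theta(t)\to\theta_\infty$, and*

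$$|\varepsilon(t)|+|\varepsilon(t+1)|\asymp t^{-\frac12-\frac1{2j}},\qquad t\ge1 .$$

*In particular, $\varepsilon\notin\ell_p$ for every $p\le2j/(j+1)$.*

*Proof.* See the Appendix.

**Remark 3.** We can take $\mathcal S$ to be a box which has $\theta^*$ and $\theta_\infty$ in its interior, and which is so thin in its last $m+1$ coordinates that all of its plants are minimum phase. The same solution also solves the gradient algorithm without any projection. The theorem includes one-step-ahead control, where $\mathbf L=1$.

## VI. A First-Order Example

Slow convergence is not confined to exceptional initial conditions. Consider

$$y(t+1)=y(t)+8u(t),$$

with $n=1$, $m=0$, $\mathbf L=1$, $y^*=1$ and $\kappa=0$. Let $\mathcal S=[0,1]\times[4,10]$, so that $\theta^*=[1\ \ 8]^\top$ lies on its boundary.

**Proposition 2.** *For a nonempty open set of pairs $(y(0),\theta_0)$, we have $|\varepsilon(t)|\asymp1/t$ for $t\ge1$.*

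*Proof.* Write $\hat\theta=[1+\tilde\alpha\ \ \hat\beta]^\top$. Suppose that $\tilde\alpha(\tau)=0$, that $E:=\varepsilon(\tau)>0$ is small, and that $k:=8/\hat\beta(\tau)$ is near $\frac32$. Equations (2)–(4) give

$$u(\tau)=-kE/8,\qquad \varepsilon(\tau+1)=-(k-1)E,$$
$$\tilde\alpha(\tau+1)=-(k-1)E(1-E)+O(E^3),$$
$$8u(\tau+1)=k(k-1)E(2-kE)+O(E^3).$$

With $\nu:=(k-1)(2k-1)-1$, which vanishes at $k=\frac32$, we obtain

$$\bar E:=\varepsilon(\tau+2)=(1+\nu)E-k^2(k-1)E^2+O(E^3).$$

Before projection, $\tilde\alpha(\tau+2)$ is close to $E/2>0$, so $\tilde\alpha(\tau+2)=0$.

Put $\varrho:=\nu/E$ and suppose that $\varrho\in[\frac12,1]$, so that $k=\frac32+O(E)$. Over the two steps, $\hat\beta$ increases by

$$u(\tau)\varepsilon(\tau+1)+u(\tau+1)\varepsilon(\tau+2)+O(E^3)=\tfrac9{32}E^2+O(E^3).$$

At $k=\frac32$ we have $d\nu/d\hat\beta=-\frac{27}{32}$. Hence the values at time $\tau+2$ are

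$$\bar E=E-(\tfrac98-\varrho)E^2+O(E^3),$$
$$\bar\varrho=\varrho-(\varrho-\tfrac9{32})(\varrho-\tfrac{27}{32})E+O(E^2).$$

For small $E$, the increment of $\varrho$ is $O(E)$; it is positive near $\frac12$ and negative near 1. So the region $0<E\le E_1$, $\frac12\le\varrho\le1$ is invariant if $E_1$ is small. In this region, $1/\bar E-1/E\in[\frac1{10},1]$. It follows that $|\varepsilon(t)|\asymp1/t$.

Finally, take a state with $\varrho=\frac34$ and small $E$, and use the state one step later as the initial state. Its estimate is interior to $\mathcal S$. By continuity, every nearby state has $\tilde\alpha$ projected to zero at the next step and enters the invariant region. ∎

## VII. Conclusion

The linear-like behavior of the state in [1] does not extend to the noise-free tracking error. Under the assumptions of [1], the 2-norm bound is the strongest possible bound of its kind, even for set-point control of an integrator. Keeping the estimates away from the boundary of $\mathcal S$ does not give a better exponent which is valid for all orders.

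These results concern the estimator (2), and not all adaptive controllers. We leave open whether, for a fixed order, a constant reference and an inactive projection, the error always lies in some $\ell_p$ with $p<2$. Theorem 2 shows that such a $p$ would have to approach 2 as the order grows.

## Appendix

**Proof of Theorem 2.** We construct an equilibrium with a pair of eigenvalues on the unit circle, arranged so that the drift of the estimate moves this pair almost tangentially to the circle.

We use the center manifold theorem in the following form [14, Ch. 5]. Through a fixed point of a smooth local diffeomorphism there is a manifold, of any prescribed finite smoothness, tangent to the spectral subspace of the eigenvalues on the unit circle. It is locally invariant under the map and its inverse, and it contains all sufficiently close fixed points.

**Step 1: Linearization.** Define

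$$\Psi(q):=\Big[q\ \cdots\ q^n\ \ \tfrac{\mathbf A(q)}{\mathbf B(q)}\ \cdots\ q^m\tfrac{\mathbf A(q)}{\mathbf B(q)}\Big]^\top,\qquad v:=\Psi(1).$$

Then $v$ is the steady-state regressor, with input $\bar u=\mathbf A(1)/\mathbf B(1)$, and $v^\top\theta^*=\mathbf L(1)$. Let $\Pi$ be the orthogonal projection onto $v^\perp$. Put

$$\vartheta:=\Pi\tilde\theta,\qquad \sigma:=v^\top\tilde\theta,\qquad \gamma:=\|v\|^2/(\kappa+\|v\|^2),$$
$$\zeta(t):=[\varepsilon(t)\ \cdots\ \varepsilon(t-n+1)\ \ u(t-1)-\bar u\ \cdots\ u(t-m)-\bar u\ \ \sigma(t)]^\top.$$

Without the projection onto $\mathcal S$, the closed loop is a smooth map of $(\zeta,\vartheta)$ near each point $(0,\vartheta)$ at which the estimate of $b_0$ is nonzero. Each such point is fixed. Moreover,

$$\vartheta(t+1)-\vartheta(t)=\frac{\Pi(\phi(t)-v)\,e(t+1)}{\kappa+\|\phi(t)\|^2}=O(\|\zeta(t)\|^2). \tag{12}$$

So the Jacobian at $(0,\vartheta)$ has the form $\mathrm{diag}(M(\vartheta),I)$.

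Let $\vartheta_\alpha(q)$ and $\vartheta_\beta(q)$ be the polynomials whose coefficients are the first $n$ and the last $m+1$ entries of $\vartheta$. The plant equation, (4), and the update of $\sigma$ linearize to

$$\begin{bmatrix}\mathbf A&-\mathbf B&0\\ \mathbf L+q\vartheta_\alpha&\vartheta_\beta&q\\ -\gamma\mathbf L&0&1-q\end{bmatrix}\begin{bmatrix}\varepsilon(t+1)\\u(t)-\bar u\\\sigma(t+1)\end{bmatrix}=0 .$$

The vector $\zeta$ consists of the delayed variables of this recursion. Hence $\det(I-qM(\vartheta))$ is a nonzero constant times the determinant of the above matrix. That determinant is $\mathbf B(q)\chi(q,\vartheta)$, where

$$\chi(q,\vartheta):=\mathbf L(q)\,(1-(1-\gamma)q)+(1-q)\,\vartheta^\top\Psi(q).$$

A root $q$ of $\chi$ with $\mathbf B(q)\ne0$ corresponds to the mode

$$\varepsilon(t+1)=q^{-t},\qquad \phi(t)-v=q^{-t}\Psi(q),\qquad e(t+1)=q^{-t}\mathbf L(q). \tag{13}$$

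**Step 2: Choosing the equilibrium.** Let $q_0:=e^{-\mathrm i}$, which is not a root of unity, and define

$$D(q):=\Pi\,\mathrm{Re}\big(\overline{\mathbf L(q)}\,\Psi(q)\big).$$

We claim that $D(q_0)\ne0$. Otherwise the numbers $\mathrm{Re}(\overline{\mathbf L(q_0)}q_0^l)$, $l=1,2,3$, would be equal. The identity $q_0^2-2q_0\cos1+1=0$ would force them to be zero, which is impossible because $\mathbf L(q_0)\ne0$ and $q_0$ is not real. Since $\mathrm{Re}(\overline{\mathbf L}D^\top\Psi)=\|D\|^2$, we conclude that $D(q_0)^\top\Psi(q_0)\ne0$.

Define the analytic curves

$$X(s):=-\int_0^sD(e^{-\mathrm i(1+\tau)})\,d\tau,\qquad Q(s):=\exp(-\mathrm i(1+s)+s^j).$$

Because $Q'(0)\ne0$, there is a function $h$, holomorphic near $q_0$, such that

$$h(Q(s))=-(1-Q(s))\,X(s)^\top\Psi(Q(s)).$$

We have $h(q_0)=0$, and $h'(q_0)\ne0$ by the preceding paragraph.

We seek $\vartheta_\infty$ with $\vartheta_\beta=0$ and $\vartheta_\alpha=(1-q)\mathbf R(q)$, where $\mathbf R$ is real and $\deg\mathbf R\le n-2$. Any such vector lies in $v^\perp$, and

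$$\chi(q,\vartheta_\infty)=\mathbf L(q)(1-(1-\gamma)q)+q(1-q)^2\mathbf R(q).$$

Hermite interpolation at $q_0$ and $\bar q_0$ gives a real polynomial $\mathbf R=\mathbf R_0$, of degree at most $2j+1$, for which

$$\chi(q,\vartheta_\infty)=h(q)+O((q-q_0)^{j+1}). \tag{14}$$

For any real $k$, (14) remains true with

$$\mathbf R=\mathbf R_0+k\,q^{n-2j-4}(q^2-2q\cos1+1)^{j+1}.$$

Write the resulting $\chi(\cdot,\vartheta_\infty)$ as $\chi_0+k\mathbf W$. Here $\deg\chi_0\le n+1=\deg\mathbf W$, while $\chi_0(0)=1$ and $\mathbf W(0)=0$.

The rational function $T:=\chi_0/\mathbf W$ has a pole at zero and none at infinity, so $T(q)\not\equiv T(1/q)$. Hence $T$ is real at only finitely many points of the unit circle. Also $\chi(1,\vartheta_\infty)=\gamma\mathbf L(1)\ne0$. So we can fix $k$ such that $\chi(\cdot,\vartheta_\infty)$ has degree $n+1$ and its only roots on the circle are $q_0$ and $\bar q_0$. These roots are simple by (14). Since $b_m\ne0$, the polynomial $\mathbf B\chi$ has degree $n+m+1$, so $M(\vartheta_\infty)$ is invertible. Set $\theta_\infty:=\theta^*+\vartheta_\infty$.

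Let $\hat q(\vartheta)$ be the root of $\chi(\cdot,\vartheta)$ near $q_0$, and put $V(\vartheta):=D(\hat q(\vartheta))$. By (14) and the definition of $h$,

$$\chi(Q(s),\vartheta_\infty+X(s))=O(s^{j+1}),$$

and therefore $\hat q(\vartheta_\infty+X(s))=Q(s)+O(s^{j+1})$.

Let $\Theta$ solve $\Theta'=-V(\Theta)$ with $\Theta(0)=\vartheta_\infty$. The curve $\vartheta_\infty+X(s)$ satisfies this equation up to an error $O(s^j)$. By Gronwall's inequality it differs from $\Theta(s)$ by $O(s^{j+1})$. Thus

$$1-|\hat q(\Theta(s))|^{-2}=2s^j+O(s^{j+1}). \tag{15}$$

**Step 3: Reduction.** Take a sufficiently smooth center manifold at $(0,\vartheta_\infty)$. It contains the nearby fixed points $(0,\vartheta)$. At each of them, its tangent plane in the $\zeta$ directions is invariant under $M(\vartheta)$. By continuity, this is the plane of the eigenvalue $1/\hat q(\vartheta)$ and its conjugate.

Using (13), choose coordinates $(z,\vartheta)$ on the manifold, with $z\in\mathbb C$, such that up to $O(|z|^2)$,

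$$\varepsilon(t+1)=c\,\mathrm{Re}\,z,\qquad \phi(t)-v=c\,\mathrm{Re}(z\Psi(\hat q)),\qquad e(t+1)=c\,\mathrm{Re}(z\mathbf L(\hat q)), \tag{16}$$

where $c^2=2(\kappa+\|v\|^2)$. By (12), the map on the manifold is

$$z\mapsto z/\hat q+O(|z|^2),$$
$$\vartheta\mapsto\vartheta+|z|^2V(\vartheta)+\Pi\,\mathrm{Re}\big(z^2\mathbf L(\hat q)\Psi(\hat q)\big)+O(|z|^3).$$

We now make the usual near-identity substitutions, polynomial in $z,\bar z$ with coefficients smooth in $\vartheta$. With $\lambda=1/\hat q$, a monomial $z^l\bar z^{l'}$ can be removed from the first equation if $\lambda^l\bar\lambda^{l'}\ne\lambda$, and from the second if $\lambda^l\bar\lambda^{l'}\ne1$.

Since $q_0$ is not a root of unity, this removes all quadratic terms from the first equation. It also removes all quadratic and cubic terms, except $|z|^2V$, from the second. The dependence of the coefficients on $\vartheta$ contributes only $O(|z|^4)$, because $\vartheta$ moves by $O(|z|^2)$ per step. Keeping the same names for the new coordinates, (16) still holds and the map becomes

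$$z\mapsto z/\hat q(\vartheta)+O(|z|^3),\qquad \vartheta\mapsto\vartheta+|z|^2V(\vartheta)+O(|z|^4). \tag{17}$$

**Step 4: The slow solution.** Put $P(s):=2s^{j+1}/(j+1)$. For a small $s_0>0$, start at

$$z_0=\sqrt{P(s_0)},\qquad \vartheta_0=\Theta(s_0),$$

and iterate the *inverse* of (17) to obtain $(z_k,\vartheta_k)$. Define $N_k:=|z_k|^2$ and $s_{k+1}:=s_k+N_{k+1}$. Near the equilibrium we have $N_k/2\le N_{k+1}\le2N_k$, and (17) gives

$$\vartheta_{k+1}=\vartheta_k-N_{k+1}\big[V(\vartheta_k)+O(N_k)\big],$$
$$N_{k+1}=N_k+N_{k+1}\big[1-|\hat q(\vartheta_k)|^{-2}+O(N_k)\big].$$

Let

$$\Delta_k:=\|\vartheta_k-\Theta(s_k)\|+|N_k-P(s_k)|,$$

so that $\Delta_0=0$ and $N_k\le\Delta_k+s_k^{j+1}$. Compare the two recursions with the Taylor expansions of $\Theta$ and $P$ at $s_k$, and use (15). This yields

$$\Delta_{k+1}\le\Delta_k+C_1(s_{k+1}-s_k)(\Delta_k+s_k^{j+1}).$$

The discrete Gronwall inequality gives

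$$\Delta_k\le C_2s_k^{j+2}, \tag{18}$$

with $C_1$ and $C_2$ independent of $s_0$.

Fix a small $s_*>0$ and take $s_0<s_*$. By induction, as long as $s_k\le2s_*$, the iterates stay in the neighborhood where these estimates hold, and $P(s_k)/2\le N_k\le2P(s_k)$. Hence $s_k$ increases, at most doubling at each step, and enters $[s_*,2s_*]$ after finitely many steps. The number of steps tends to infinity as $s_0\to0$.

Reverse these finite orbits and take a diagonal subsequence as $s_0\to0$. We obtain a forward orbit $(z(t),\vartheta(t))$, $t\ge0$, and numbers $s(t)$, which satisfy (18) together with

$$s(0)\in[s_*,2s_*],\qquad s(t)-s(t+1)=|z(t)|^2=P(s(t))\,[1+O(s(t))].$$

Thus $s(t)$ is positive and decreases to zero, and

$$s(t+1)^{-j}-s(t)^{-j}\to2j/(j+1).$$

It follows that $s(t)\asymp t^{-1/j}$ and $|z(t)|\asymp t^{-(j+1)/(2j)}$, and that $\hat\theta(t)\to\theta_\infty$.

By (17), $z(t+1)/z(t)\to e^{\mathrm i}$, which is not real. So (16) gives $|\varepsilon(t+1)|+|\varepsilon(t+2)|\asymp|z(t)|$ for large $t$. After we discard a finite initial segment, all estimates lie in the interior of $\mathcal S$. The orbit then solves (2) and (3) with the projection inactive, and it has the stated decay. ∎
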